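\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Observable sets beyond the spectral inequality for the heat equation with a quadratic potential}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observable sets for the equation $\partial_tu-\triangle u+|x|^2u=0$ in $\R^n$. Given $0\le\sigma<1$ and $a\ge0$, call a set $(\sigma,a)$-thick if its density in the ball of center $x$ and radius $L\langle x\rangle^\sigma$ is at least $e^{-C\langle x\rangle^a}$. Spectral inequalities show that such sets are observable when $\sigma+a<1$. We prove that, in the plane, all $(\sigma,a)$-thick sets are observable if and only if $2\sigma+a<2$. In particular, the density at a fixed scale may decay like $e^{-|x|^a}$ for any $a<2$. This range contains sets for which the spectral inequality and the H\"older-type interpolation inequality fail. For $n\ge3$ we allow perturbations of the potential. The condition $\sigma+a<1$ remains sufficient under bounded Lipschitz perturbations. If $\sigma>0$ and $\sigma+a>1$, there is a $(\sigma,a)$-thick set which is not observable for some arbitrarily small Schwartz perturbation.
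\end{abstract}

\tableofcontents

\section{Introduction}

Let $H=-\triangle+|x|^2$ and $H_W=H+W$, where $W$ is a bounded real function. This paper concerns the equation
\begin{equation}\label{heat}
\partial_tu+H_Wu=0\quad\text{in }(0,\infty)\times\R^n,\qquad u(0,\cdot)\in L^2(\R^n),
\end{equation}
mainly with $W=0$. We ask how thin a set can be at infinity while still being observable.

\paragraph{Notation}
The letters $C,c$ denote positive constants which may change from line to line. They never depend on the large parameters $N$ and $l$. We write $B_r(x)$ for an open ball in $\R^n$, $B_r=B_r(0)$, $\langle x\rangle=(1+|x|^2)^{1/2}$, $\|f\|=\|f\|_{L^2(\R^n)}$ and $\|f\|_E=\|f\|_{L^2(E)}$. The Fourier transform is $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. Matrices carry the Hilbert--Schmidt norm $|\cdot|$. The spectral subspace of $H_W$ for $(-\infty,N^2]$ is $\E^W_N$. Thus $\E_N:=\E_N^0$ consists of the functions $p(x)e^{-|x|^2/2}$ with $p$ a polynomial and $2\deg p+n\le N^2$.

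\subsection{Thickness conditions and three inequalities}

\paragraph{Sets of $(\sigma,a)$-thickness}
{\it Let $0\le\sigma<1$ and $a\ge0$. A measurable set $E\subset\R^n$ is $(\sigma,a)$-thick if there are $L>0$ and $\gamma\in(0,1)$ such that}
\[
|E\cap B_{L\langle x\rangle^\sigma}(x)|\ge\gamma^{\langle x\rangle^a}\,|B_{L\langle x\rangle^\sigma}(x)|\quad\text{for all }x\in\R^n.
\]
The case $\sigma=a=0$ is ordinary thickness.

\paragraph{The observability inequality}
{\it A measurable set $E$ is observable for $H_W$ if for every $T>0$ there is $C>0$ such that all solutions of \eqref{heat} satisfy}
\begin{equation}\label{obs}
\|u(T)\|^2\le C\int_0^T\|u(t)\|_E^2\,dt.
\end{equation}
By duality, this is null controllability from $E$ in every positive time.

\paragraph{The spectral and interpolation inequalities}
{\it A set $E$ satisfies the spectral inequality for $H$ if, for some $C>0$ and $\beta<2$,
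\begin{equation}\label{spec}
\|f\|\le Ce^{CN^\beta}\|f\|_E\quad\text{for all }N\ge1,\ f\in\E_N.
\end{equation}
It satisfies the H\"older-type interpolation inequality if, for some $T,C>0$ and $\theta\in(0,1)$,}
\begin{equation}\label{holder}
\|e^{-TH}u_0\|\le C\|e^{-TH}u_0\|_E^\theta\,\|u_0\|^{1-\theta}\quad\text{for all }u_0\in L^2(\R^n).
\end{equation}

The following notes describe the earlier work.
\begin{description}
\item[$(a_1)$] For the heat equation without a potential, the observable sets are exactly the thick sets. This is due to Wang, Wang, Zhang and Zhang \cite{WWZZ} and to Egidi and Veseli\'c \cite{EV}. It is also shown in \cite{WWZZ} that observability is then equivalent to the corresponding spectral and interpolation inequalities.

\item[$(a_2)$] Quadratic growth of the potential is critical. Cones are observable for $-\triangle+|x|^{2k}$ when $k\ge2$, while a half-space is not observable for $H$ \cite{DM}.

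\item[$(a_3)$] Observability for $H$ was proved for thick sets by Beauchard, Jaming and Pravda-Starov \cite{BJP}, and for $a=0$, $\sigma<1$ by Martin and Pravda-Starov \cite{MP}. Dicke, Seelmann and Veseli\'c \cite{DSV} reached the range $\sigma+a<1$, which includes sets of finite measure. Alphonse and Seelmann \cite{AS} treated general scales and densities, with a logarithmic refinement near $(\sigma,a)=(1,0)$. For Lipschitz potentials of quadratic growth, the range $\sigma=0$, $a<1$ is due to Zhu and Zhuge \cite{ZZ} and Zhu \cite{Z}.

\item[$(a_4)$] The works in $(a_3)$ all pass through a spectral inequality. A $(\sigma,a)$-thick set satisfies the estimate in \eqref{spec} with $\beta=1+\sigma+a$, which is the origin of the restriction $\sigma+a<1$. To our knowledge, this is the largest published range in any dimension $n\ge2$.
\end{description}

\subsection{Aim, motivation and main results}

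\noindent{\bf Aim} We look for the exact amount of thickness that guarantees \eqref{obs}.

\smallskip
\noindent{\bf Motivation} In \cite[note $(b_4)$]{WWZZ} it is asked how a potential changes the description of observable sets, and $|x|^2$ is singled out as a borderline case. A second question is whether the equivalence in $(a_1)$ persists. If it does not, the condition $\sigma+a<1$ may reflect only the method in $(a_4)$.

\smallskip
\noindent{\bf Main results} In the plane we find the exact range.

\begin{theorem}\label{thm1}
Let $n=2$, $0\le\sigma<1$ and $a\ge0$. The following statements are equivalent:
\begin{description}
\item[(i)] Every $(\sigma,a)$-thick subset of $\R^2$ is observable for $H$.
\item[(ii)] $2\sigma+a<2$.
\end{description}
\end{theorem}

The implication (ii)$\Rightarrow$(i) is a case of a criterion that needs no power laws.

\begin{theorem}\label{thm2}
For a measurable set $E\subset\R^2$ put
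\[
\Theta_E(R)=\inf_{\rho\ge1}\ \rho^2\sup_{|x|\le R}\Big(1+\ln\frac{|B_\rho|}{|E\cap B_\rho(x)|}\Big).
\]
If $\Theta_E(R)=O\big(R^2(\ln R)^{-30}\big)$ as $R\to\infty$, then $E$ is observable for $H$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{description}
\item[(i)] Let $a>0$. Suppose that a measurable set $E\subset\R^2$ satisfies, for some $L,C,c>0$,
\[
e^{-C\langle x\rangle^a}\le|E\cap B_L(x)|\le Ce^{-c\langle x\rangle^a}\quad\text{for all }x\in\R^2.
\]
Then $E$ is observable for $H$ if and only if $a<2$.
\item[(ii)] If $\sigma+a>1$ and $2\sigma+a<2$, there is a $(\sigma,a)$-thick set in $\R^2$ which is observable for $H$ but satisfies neither \eqref{spec} nor \eqref{holder}.
\end{description}
\end{corollary}

We add three comments.
\begin{description}
\item[$(b_1)$] No assumption is made on the shape or position of $E$ inside the balls. At a fixed scale, the admissible exponent doubles from $a<1$ to $a<2$.

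\item[$(b_2)$] By Corollary \ref{cor}(ii), Theorem \ref{thm1} cannot be deduced from \eqref{spec} or \eqref{holder}. The new tool is Proposition \ref{two}. At a well-chosen small complex time, and through a well-chosen Gaussian window, every planar solution with data in $\E_N$ has essentially only \emph{two} frequencies. As a result, the local cost of observation has order $\rho^2\ln(1/\text{density})$ up to logarithms, in place of $N\rho\ln(1/\text{density})$.

\item[$(b_3)$] We do not obtain a necessary and sufficient condition for an arbitrary individual set. The power $30$ has not been optimized. Theorems \ref{thm1} and \ref{thm2} are proved only for $W=0$.
\end{description}

\subsection{Higher dimensions}

The range of Theorem \ref{thm1} is too large when $n\ge3$. For instance, Proposition \ref{count} gives a $(0,3/2)$-thick set in $\R^3$ which is not observable for $H$. If the potential may be perturbed, much more is lost.

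\begin{theorem}\label{thm3}
Let $n\ge3$, $0\le\sigma<1$ and $a\ge0$.
\begin{description}
\item[(i)] If $\sigma+a<1$, then every $(\sigma,a)$-thick set is observable for $H_W$, for every bounded Lipschitz function $W:\R^n\to\R$.
\item[(ii)] If $\sigma>0$ and $\sigma+a>1$, there is an open $(\sigma,a)$-thick set $E$ with the following property. Every neighborhood of $0$ in the Schwartz space contains a real function $W$ for which \eqref{obs} fails for every $T>0$.
\end{description}
\end{theorem}

Part (i) adapts known arguments \cite{LM,Z} and is included to locate the threshold. Part (ii) is the new point. For $n\ge3$ and $\sigma>0$, no result that is stable under small smooth perturbations can pass the line $\sigma+a=1$. We leave open the line itself, the case $\sigma=0$ of (ii), and the exact range for $W=0$ and $n\ge3$.

\subsection{Plan of the paper}

Section 2 contains the proofs of Theorems \ref{thm1} and \ref{thm2} and of Corollary \ref{cor}. Section 3 is devoted to Theorem \ref{thm3}.

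\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

From now on $N$ is large and
\[
\tau=(\ln N)^{-3}.
\]

\subsection{Three preliminary lemmas}

The lemmas of this subsection hold in every dimension.

\begin{lemma}\label{mehler}
Let $f\in\E_N$ with $\|f\|=1$. For $x,y\in\R^n$,
\begin{align}
|f(x+iy)|^2&\le\exp\big(N^2-\tfrac34|x|^2+2|y|^2\big),\label{m1}\\
|f(x+iy)|^2&\le N^n\exp\big(1+2N^2|y|^2\big).\label{m2}
\end{align}
Moreover, $|f|$ attains its maximum over $\R^n$ in $B_{2N}$, and $\|f\|_{L^1}\le CN^n\|f\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Let $h_\alpha$ be the normalized Hermite functions. By the Cauchy--Schwarz inequality and Mehler's formula, for $t>0$,
\begin{align*}
|f(x+iy)|^2&\le e^{tN^2}\sum_\alpha e^{-t(2|\alpha|+n)}|h_\alpha(x+iy)|^2\\
&=e^{tN^2}(2\pi\sinh2t)^{-n/2}\exp\big(-|x|^2\tanh t+|y|^2\coth t\big).
\end{align*}
The choices $t=1$ and $t=N^{-2}$ give \eqref{m1} and \eqref{m2}. By \eqref{m1}, $|f(x)|^2\le e^{-|x|^2/2}$ for $|x|\ge2N$. Hence $\|f\|_{L^\infty}\ge cN^{-n/2}$, and the last two assertions follow.
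\end{proof}

\begin{lemma}\label{small}
There are $C,c>0$, depending only on $n$, with the following property. Let $\Phi$ be holomorphic and bounded by $1$ in $\{z\in\mathbb C^n:|z|<25\}$. Let $A\subset B_1$ be measurable with $|A|\ge e^{-\ell}$, where $\ell\ge1$. Then
\[
\sup_{z\in\mathbb C^n,\ |z|\le1}|\Phi(z)|\le C\|\Phi\|_{A}^{c/\ell}.
\]
\end{lemma}

\begin{proof}
We use Kovrijkine's lemma \cite[Lemma 1]{K}. It states that if $\phi$ is holomorphic for $|\zeta|<5$, $|\phi(0)|\ge1$, $M=\max_{|\zeta|\le4}|\phi|$, and $I\subset[0,1]$ has positive measure, then
\[
\sup_{[0,1]}|\phi|\le(C/|I|)^{\ln M/\ln2}\sup_I|\phi|.
\]
By Chebyshev's inequality, $|\Phi|\le\eta:=2e^{\ell/2}\|\Phi\|_A$ on a set $A'\subset A$ with $|A'|\ge|A|/2$. We may assume $\Phi\not\equiv0$. Let $S=|\Phi(y)|$ be the maximum of $|\Phi|$ on $\overline{B_2}$. Polar coordinates about $y$ give a unit vector $\omega$ such that $I=\{t\in[0,1]:y+4t\omega\in A'\}$ has measure at least $ce^{-\ell}$. Kovrijkine's lemma for $\Phi(y+4\zeta\omega)/S$, with $M\le1/S$, yields $S^{C\ell}\le\eta$.

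Now let $|x+iy'|\le1$ with $y'\ne0$. The function $\zeta\mapsto\Phi(x+\zeta y'/|y'|)$ is bounded by $1$ for $|\zeta|<2$ and by $S$ on $[-1,1]$. By the two-constants theorem, $|\Phi(x+iy')|\le S^c$. The lemma follows.
\end{proof}

The next lemma is a form of the Lebeau--Robbiano iteration \cite{LR,M}.

\begin{lemma}\label{crit}
Let $W\ge0$ be bounded and let $K>0$. Suppose that, for all large $N$ and all real $f\in\E_N^W$ with $\|f\|=1$,
\begin{equation}\label{ct}
\max_{z\in\mathbb C,\ |z|\le\tau}\|e^{-zH_W}f\|_E\ge e^{-K\tau N^2}.
\end{equation}
Then $E$ is observable for $H_W$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{small}, in one variable and with $A=(0,1)$, to
\[
\zeta\mapsto e^{-25\tau N^2}\langle e^{-\tau\zeta H_W}f,\phi\rangle_{L^2(E)},\qquad\|\phi\|_E=1.
\]
Together with \eqref{ct}, this gives
\[
\|f\|^2\le A_N\int_0^\tau\|e^{-tH_W}f\|_E^2\,dt,\qquad A_N=e^{C\tau N^2}.
\]
Taking real and imaginary parts, we get this estimate for all $f\in\E_N^W$.

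Put $t_N=(\ln N)^{-2}\ge\tau$. For a solution $u$, write $u(t_N)=f+g$ with $f\in\E_N^W$ and $g\perp\E_N^W$. Then $\|g\|\le e^{-t_NN^2}\|u(0)\|$, and so
\begin{equation}\label{step}
\|u(2t_N)\|^2\le\|u(t_N)\|^2\le2A_N\int_0^{2t_N}\|u(t)\|_E^2\,dt+\varepsilon_N\|u(0)\|^2,
\end{equation}
where $\varepsilon_N=(2A_N+1)e^{-2t_NN^2}$. For large $N$ we have $\varepsilon_N\le1/2$ and $\varepsilon_NA_{2N}\le1$.

Given $T>0$, let $N_j=2^jN_0$, with $N_0$ so large that $\sum_j2t_{N_j}\le T$. Apply \eqref{step} on consecutive intervals of lengths $2t_{N_j}$, going backward from $T$. This proves \eqref{obs} with the constant $2\sum_{j\ge0}\varepsilon_{N_0}\cdots\varepsilon_{N_{j-1}}A_{N_j}<\infty$.
\end{proof}

\subsection{Reduction to two frequencies}

Let $\mathcal M$ be the three-dimensional space of real symmetric $2\times2$ matrices. The next lemma says that, after a small linear perturbation, all near-maximizers of a function on the positive cone are close to each other. It is in the spirit of the Wiman--Valiron method \cite{Hay}, and its proof uses the device from statistical mechanics of averaging a variance over an external field. The point is that the estimate covers $\sqrt{\det G}$, uniformly up to the boundary of the cone.

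\begin{lemma}\label{select}
Let $R\ge2$, $m\ge1$, $0<\varsigma\le1$ and $d=(m\varsigma^{-1}\ln R)^{1/2}$. Let $\psi$ be a bounded real function on $\mathcal C=\{G\in\mathcal M:G\ge0,\ \tr G\le R^2\}$. Then every ball of radius $\varsigma$ in $\mathcal M$ contains a matrix $Q$ with the following property. If $\psi_Q(G):=\psi(G)-\tr(QG)$ is at least $\sup\psi_Q-m$ at both $G_1$ and $G_2$, then
\begin{equation}\label{sel}
|G_1-G_2|+\big|\sqrt{\det G_1}-\sqrt{\det G_2}\big|\le Cd\big(d+\sqrt{\tr G_1}\big).
\end{equation}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Replace $\psi$ by the infimum of its affine majorants. This does not change $\sup\psi_Q$ for any $Q$, and it can only enlarge the set of near-maximizers. So we may assume that $\psi$ is concave and upper semicontinuous.

\smallskip
{\it Step 1. Choice of $Q$.} Let $\nu_Q$ be the probability measure on $\mathcal C$ with density proportional to $e^{\psi_Q/m}$. Define a vector field on $\mathcal M$ by
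\[
Y(Q)=\int\ln(I+G)\,d\nu_Q(G).
\]
Then $|Y|\le C\ln R$, and differentiation under the integral gives
\[
-\operatorname{div}Y(Q)=\frac1{2m}\iint\tr\big[(G-G')(\ln(I+G)-\ln(I+G'))\big]\,d\nu_Q\,d\nu_Q.
\]
Let $A,B\in\mathcal M$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $u_i,v_j$. For functions $\varphi,\chi$ we have
\[
\tr\big[(\varphi(A)-\varphi(B))(\chi(A)-\chi(B))\big]=\sum_{i,j}(\varphi(a_i)-\varphi(b_j))(\chi(a_i)-\chi(b_j))(u_i\cdot v_j)^2.
\]
Since $(s-t)(\ln s-\ln t)\ge4(\sqrt s-\sqrt t)^2$ for $s,t>0$, the integrand above is at least $4|\sqrt{I+G}-\sqrt{I+G'}|^2$.

By the divergence theorem, the mean of $-\operatorname{div}Y$ over a ball of radius $\varsigma$ is at most $C\varsigma^{-1}\ln R$. Also $|\sqrt{I+G}-\sqrt G|\le\sqrt2$ and $d\ge c$. Hence the ball contains a point $Q$ with
\begin{equation}\label{var}
\iint|\sqrt G-\sqrt{G'}|^2\,d\nu_Q\,d\nu_Q\le Cd^2.
\end{equation}

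{\it Step 2. From $\nu_Q$ to Lebesgue measure.} Let $\mathcal K_j=\{\psi_Q\ge\max\psi_Q-jm\}$ and $\mathcal K=\mathcal K_1$. By concavity, $\mathcal K$ is convex, and $\mathcal K_j$ lies in the $j$-fold dilate of $\mathcal K$ about a maximum point. Thus $|\mathcal K_j|\le j^3|\mathcal K|$. In particular $|\mathcal K|>0$, and
\[
\int_{\mathcal C}e^{(\psi_Q-\max\psi_Q)/m}\,dG\le\sum_{j\ge1}e^{1-j}j^3|\mathcal K|\le C|\mathcal K|.
\]
So the density of $\nu_Q$ on $\mathcal K$ is at least $c/|\mathcal K|$. By \eqref{var} and Chebyshev's inequality, there are $G'\in\mathcal K$ and $\mathcal K'\subset\mathcal K$ such that $|\mathcal K'|\ge|\mathcal K|/2$ and $|\sqrt G-\sqrt{G'}|\le Cd$ for $G\in\mathcal K'$.

\smallskip
{\it Step 3. From $\mathcal K'$ to $\mathcal K$.} Put $r=\sqrt{\tr G'}=|\sqrt{G'}|$, $D=d(d+r)$ and $\lambda=\sqrt{\det G'}$. On $\mathcal K'$ we have $|\sqrt{\det G}-\lambda|\le CD$, and
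\begin{equation}\label{poly}
|G-G'|\le CD,\qquad|\det G-\lambda^2|\le CD(D+\lambda).
\end{equation}
The Remez inequality of Brudnyi and Ganzburg \cite{BG} implies that $\sup_{\mathcal K}|p|\le C\sup_{\mathcal K'}|p|$ for all polynomials $p$ of degree at most two. Here $C$ is absolute, because $\mathcal K\subset\R^3$ is convex and $|\mathcal K'|\ge|\mathcal K|/2$. So \eqref{poly} holds on all of $\mathcal K$.

Considering the cases $\lambda\ge D$ and $\lambda<D$, we deduce that $|\sqrt{\det G}-\lambda|\le CD$ on $\mathcal K$. Finally, $r^2\le\tr G_1+CD$ gives $r\le C(d+\sqrt{\tr G_1})$. This proves \eqref{sel}.
\end{proof}

\begin{proposition}\label{two}
There is an absolute constant $C_0\ge1$ with the following property. Let $n=2$, let $N$ be large, and let $1\le m\le N^2$. Put $w=C_0\tau^{-3}(m\ln N)^{1/2}$. For each $f\in\E_N$ with $\|f\|=1$ there are $z\in\mathbb C$ with $|z|\le\tau$, points $X,\xi_+,\xi_-\in B_{11N}$, and a number $0<\kappa\le e^{C_0\tau N^2}$ such that
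\[
g(x)=\kappa\,e^{-|x-X|^2/2}\,(e^{-zH}f)(x)
\]
satisfies:
\begin{description}
\item[(a)] $|\widehat g(\xi)|\le|\widehat g(\xi_+)|=1$ for all $\xi\in\R^2$;
\item[(b)] $|\widehat g(\xi)|\le e^{-m}$ for $\xi\notin B_w(\xi_+)\cup B_w(\xi_-)$;
\item[(c)] $|\widehat g(\xi)|\le e^{-|\xi|^2/30}$ for $|\xi|\ge20N$.
\end{description}
\end{proposition}

\begin{proof}
{\it Step 1. The Bargmann transform.} For $f=\sum c_\alpha h_\alpha$ and $\omega\in\mathbb C^2$, let
\[
F(\omega)=\int f(x)e^{-|x|^2/2+x\cdot\omega-\omega\cdot\omega/4}\,dx=\sqrt\pi\sum_{|\alpha|\le N^2/2}\frac{c_\alpha\omega^\alpha}{(2^{|\alpha|}\alpha!)^{1/2}}.
\]
Orthogonality of the monomials and the Cauchy--Schwarz inequality give
\begin{equation}\label{barg}
\int_{\mathbb C^2}|F|^2e^{-|\omega|^2/2}=4\pi^3,\qquad|F(\omega)|^2\le\pi2^{N^2/2}e^{|\omega|^2/4}\le e^{N^2/2+|\omega|^2/4}.
\end{equation}
The transform of $e^{-zH}f$ is $e^{-2z}F(e^{-2z}\omega)$. Completing the square, we find for $z=t+is$ and $X-i\xi=e^{2z}\omega$ that
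\begin{equation}\label{window}
\Big|\int e^{-|x-X|^2/2}(e^{-zH}f)(x)e^{-ix\cdot\xi}\,dx\Big|=e^{-2t}|F(\omega)|\exp\big(-\tfrac14e^{4t}|\omega|^2\big).
\end{equation}
Identify $\omega$ with the real $2\times2$ matrix $Z$ whose columns are $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. The relation $X-i\xi=e^{2z}\omega$ then reads
\begin{equation}\label{coord}
X=e^{2t}Zv,\quad\xi=-e^{2t}Zv^\perp,\qquad v=(\cos2s,-\sin2s),\quad v^\perp=(\sin2s,\cos2s).
\end{equation}

For $Q\in\mathcal M$ with $|Q-I/4|\le2\tau$, put
\[
\Psi_Q(Z)=\ln|F(Z)|-\tr(QZ^TZ),\qquad\Lambda(Q)=\max_Z\Psi_Q(Z).
\]
By \eqref{barg}, $|F|e^{-|Z|^2/4}\ge cN^{-2}$ at some point with $|Z|\le10N$. Hence $\Lambda(Q)\ge-C\tau N^2\ge-N^2$. Since $Q\ge I/5$, the second part of \eqref{barg} now gives
\begin{equation}\label{tail}
\Psi_Q(Z)\le\Lambda(Q)-|Z|^2/20\quad\text{for }|Z|\ge10N.
\end{equation}
So every $Z$ with $\Psi_Q(Z)\ge\Lambda(Q)-m$ satisfies $|Z|<10N$.

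\smallskip
{\it Step 2. Choice of the time and of the window.} We use Lemma \ref{select} with $R=10N$, $\varsigma=\tau^4$ and
\[
\psi(G)=\max\Big\{-N^3,\ \max_{Z^TZ=G}\ln|F(Z)|\Big\}.
\]
Note that $\sup\psi_Q=\Lambda(Q)$ and $d\le C\tau^{-2}(m\ln N)^{1/2}$. Let $v_1=(1,0)$ and $v_2=(\cos\tau,\sin\tau)$. For $i=1,2$, let $Q_i$ be given by the lemma in the ball of radius $\tau^4$ about $I/4-\tau v_iv_i^T$. Let $Z_i$ maximize $\Psi_{Q_i}$.

Adding the inequalities $\Psi_{Q_1}(Z_1)\ge\Psi_{Q_1}(Z_2)$ and $\Psi_{Q_2}(Z_2)\ge\Psi_{Q_2}(Z_1)$, we obtain
\[
|Z_1v_2|^2+|Z_2v_1|^2\le|Z_1v_1|^2+|Z_2v_2|^2+2\tau^3\big(|Z_1|^2+|Z_2|^2\big).
\]
On the other hand, $|Zv_1|^2+|Zv_2|^2\ge\tau^2|Z|^2/3$ for every $Z$. Therefore $|Z_iv_i|\ge\tau|Z_i|/3$ for at least one $i$. Fix this $i$ and write $Q=Q_i$, $Z_*=Z_i$.

The larger eigenvalue of $Q$ is $1/4+O(\tau^4)$. The smaller one has a unit eigenvector $v=v_i+O(\tau^3)$. Hence
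\[
Q=\tfrac14e^{4t}I-b\,vv^T,\qquad v=(\cos2s,-\sin2s),
\]
where $0<b\le2\tau$, $|t|\le C\tau^4$ and $|s|\le\tau/2+C\tau^3$. Set
\[
z=t+is,\qquad P=Z_*v,\qquad X=e^{2t}P,\qquad\kappa=\exp\big(2t+b|P|^2-\Lambda(Q)\big).
\]
Then $|z|\le\tau$, $\kappa\le e^{C\tau N^2}$, and
\begin{equation}\label{P}
|P|\ge\tau|Z_*|/4.
\end{equation}

{\it Step 3. The two frequencies.} Given $\xi$, define $Z$ by $Zv=P$ and $Zv^\perp=Y:=-e^{-2t}\xi$. By \eqref{window} and \eqref{coord},
\[
|\widehat g(\xi)|=\exp\big(\Psi_Q(Z)-\Lambda(Q)\big).
\]
Let $Y_*=Z_*v^\perp$ and $\xi_+=-e^{2t}Y_*$. Then (a) holds, and (c) follows from \eqref{tail}. Let $\xi_-$ be the mirror image of $\xi_+$ in the line $\R P$, with $\xi_-=\xi_+$ if $P=0$.

Suppose that $|\widehat g(\xi)|>e^{-m}$. Then \eqref{sel} applies to $G_1=Z_*^TZ_*$ and $G_2=Z^TZ$. In the basis $(v,v^\perp)$, the entries of $Z^TZ$ are $|P|^2$, $P\cdot Y$ and $|Y|^2$, and $\sqrt{\det Z^TZ}=|P\wedge Y|$.

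If $|Z_*|<d$, then $|Y|\le Cd$, so $|Y-Y_*|\le Cd$. If $|Z_*|\ge d$, then \eqref{sel} and \eqref{P} give
\[
|P\cdot Y-P\cdot Y_*|+\big||P\wedge Y|-|P\wedge Y_*|\big|\le Cd|Z_*|\le Cd\tau^{-1}|P|.
\]
In the plane, this places $Y$ within $Cd/\tau$ of $Y_*$ or of its mirror image. Thus (b) holds.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
By the hypothesis with $R=10N$, there are $\rho,\ell\ge1$ such that
\begin{equation}\label{hyp}
|E\cap B_\rho(x)|\ge e^{-\ell}|B_\rho|\ \text{ for }|x|\le10N,\qquad\rho^2\ell\le CN^2(\ln N)^{-30}.
\end{equation}
Put
\[
m=\rho^2(\ln N)^{24},\qquad j=\lfloor m/(10\ln N)\rfloor.
\]
Then $m\le N^2$, $m\ell=o(\tau N^2)$ and $j\ge(\ln N)^{22}$.

We verify \eqref{ct} with $K=C_0+1$. Suppose that it fails for some $f$. Then the function $g$ of Proposition \ref{two} satisfies
\begin{equation}\label{gE}
\|g\|_E\le e^{-\tau N^2}.
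\end{equation}

{\it Step 1. Removing one frequency.} If $|\xi_+-\xi_-|\le10w$, let $p=1$. Otherwise let
\[
p(\xi)=\Big(\frac{(\xi-\xi_-)\cdot(\xi_+-\xi_-)}{|\xi_+-\xi_-|^2}\Big)^j.
\]
Set $g_1=p(-i\nabla)g$. In the second case $|p|\le10^{-j}$ on $B_w(\xi_-)$. In both cases $|p|\le N^{2j}\le e^{m/5}$ for $|\xi|\le20N$, and $|p(\xi)|\le|\xi|^j\le e^{|\xi|^2/200}$ for $|\xi|\ge20N$. So (a), (b) and (c) give
\begin{equation}\label{one}
|\widehat{g_1}(\xi_+)|=1,\qquad\int_{|\xi-\xi_+|\ge11w}|\widehat{g_1}|\,d\xi\le e^{-j}.
\end{equation}
In particular $\|g_1\|_{L^1}\ge1$.

The function $g_1$ is $e^{-|x-X/2|^2}$ times a polynomial of degree at most $N^2$. Hence $y\mapsto g_1(X/2+y/\sqrt2)$ belongs to $\E_{2N}$. By Lemma \ref{mehler}, there is $x_0\in B_{10N}$ with
\begin{equation}\label{S}
S:=\|g_1\|_{L^\infty}=|g_1(x_0)|\ge cN^{-2}.
\end{equation}

{\it Step 2. Smallness on a disc near $x_0$.} Cover $B_\rho(x_0)$ by at most $C(\rho N)^2$ discs of radius $1/N$ centered in $B_\rho(x_0)$. By \eqref{hyp}, $E$ has density at least $ce^{-\ell}$ in one of them, say $B_{1/N}(x_1)$.

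By (a), (c) and Fourier inversion, $|g(x+iy)|\le CN^2$ for $|y|\le25/N$. Apply Lemma \ref{small} to $g(x_1+\zeta/N)/(CN^2)$ and use \eqref{gE}. On the complex ball of center $x_1$ and radius $1/N$ we get
\[
|g|\le CN^2e^{-c\tau N^2/\ell}\le e^{-m}.
\]
When $p\ne1$, we have $|g_1|\le|\partial_\nu^j(e^{-ix\cdot\xi_-}g)|$ on $\R^2$, where $\nu$ is the direction of $\xi_+-\xi_-$. Since $|\xi_-|\le11N$, Cauchy's estimate gives, in both cases,
\begin{equation}\label{disc}
|g_1|\le Cj!\,(2N)^je^{-m}\le N^{4j}e^{-m}\le e^{-j}\quad\text{on }B_{1/(2N)}(x_1).
\end{equation}

{\it Step 3. The contradiction.} Let $\widehat{g_2}$ be the restriction of $\widehat{g_1}$ to $B_{11w}(\xi_+)$, and put $g_3(x)=e^{-ix\cdot\xi_+}g_2(x)$. By \eqref{one} and \eqref{S}, $\|g_1-g_2\|_{L^\infty}\le e^{-j}\le S/2$. The spectrum of $g_3$ lies in $\overline{B_{11w}}$, so Bernstein's inequality gives
\[
|g_3(x+iy)|\le2Se^{11w|y|}.
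\]
Moreover $|g_3(x_0)|\ge S/2$, while $|g_3|\le2e^{-j}$ on the disc in \eqref{disc}.

Apply Lemma \ref{small} to $(2S)^{-1}e^{-550w\rho}g_3(x_0+2\rho\zeta)$. In the variable $\zeta$, the small disc lies in $B_1$ and has measure at least $cN^{-4}$. We obtain
\[
\tfrac14e^{-550w\rho}\le C\big(CN^2e^{-j}\big)^{c/\ln N}.
\]
Hence $j\le Cw\rho\ln N$, that is,
\[
m\le C\rho\,\tau^{-3}(\ln N)^{5/2}\sqrt m.
\]
This says $m\le C\rho^2(\ln N)^{23}$, which is false for large $N$. So \eqref{ct} holds, and Lemma \ref{crit} completes the proof.
\end{proof}

\subsection{Necessity}

Let $0\le\sigma<1$ and $a>0$. Choose a maximal family $\{x_j\}\subset\R^n$ such that $|x_i-x_j|\ge\min(\langle x_i\rangle,\langle x_j\rangle)^\sigma$ for $i\ne j$. Define
\[
E_{\sigma,a}=\bigcup_jB_{r_j}(x_j),\qquad r_j=e^{-\langle x_j\rangle^a}.
\]
By maximality, each ball $B_{2\langle x\rangle^\sigma}(x)$ contains some $B_{r_j}(x_j)$ with $\langle x_j\rangle\le2\langle x\rangle$. So $E_{\sigma,a}$ is $(\sigma,a)$-thick. By separation, at most $CR^{n(1-\sigma)}$ centers lie in $B_R$ for $R\ge1$.

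The next proof counts dimensions, as is done for eigenfunctions on tori in \cite[Theorem 4.1]{GMZ}. The link between high vanishing order and the cost of observing small balls appears in \cite{LL}.

\begin{proposition}\label{count}
Let $n\ge2$ and $E=E_{\sigma,a}$.
\begin{description}
\item[(i)] If $n\sigma+(n-1)a\ge n$, then $E$ is not observable for $H$.
\item[(ii)] If $\sigma+a>1$, then for each $K>0$ there are arbitrarily large $N$ and $f\in\E_N$ with $\|f\|=1$ and $\|f\|_E\le e^{-KN^2}$.
\end{description}
\end{proposition}

\begin{proof}
Let $N^2$ be a large eigenvalue of $H$. In case (i), let $\mathcal X$ be its eigenspace, $k=n-1$ and $K=1$. In case (ii), let $\mathcal X=\E_N$ and $k=n$. Then $\dim\mathcal X\ge c_0N^{2k}$.

Vanishing to order at least $q$ at a point imposes at most $2q^k$ linear conditions on $\mathcal X$. In case (i), this is because the equation determines the derivatives of order less than $q$ from those containing $\partial_{x_n}$ at most once.

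Fix $\varepsilon>0$ with $2\varepsilon^k\le c_0/3$. We require $f\in\mathcal X$, $\|f\|=1$, to vanish to order $\lfloor\varepsilon N^2\rfloor$ at the origin. By \eqref{m1} and the Schwarz lemma in the complex ball of radius $N$, there are constants $0<\eta<1<\Gamma$ such that
\begin{equation}\label{inout}
\|f\|_{B_{2\eta N}}+\|f\|_{\{|x|\ge\Gamma N-1\}}\le e^{-(K+1)N^2}.
\end{equation}
We also require vanishing to order $q=\lfloor MN^{2-a}\rfloor$ at every $x_j$ with $\eta N\le|x_j|\le\Gamma N$. This adds at most $CM^kN^{2k}N^{n(1-\sigma)-ka}$ conditions. Hence such an $f$ exists in case (i) if $M>0$ is small, and in case (ii) for any fixed $M$.

For these $j$ we have $Nr_j\le\exp(-\frac12(\eta N)^a)$. By \eqref{m2} and the Schwarz lemma in the complex ball of radius $1/N$ about $x_j$,
\[
\|f\|_{B_{r_j}(x_j)}\le CN^{n/2}(Nr_j)^{q}r_j^{n/2}\le CN^{n/2}(Nr_j)^{q+1}\le CN^{n/2}e^{-M\eta^aN^2/2}.
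\]
Sum over $j$ and use \eqref{inout}. Taking $M$ large proves (ii). In case (i) we get $\|f\|_E\le e^{-cN^2}$, and the solutions $e^{-tN^2}f$ violate \eqref{obs} when $T<c$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
A $(\sigma,a)$-thick set satisfies $\Theta_E(R)\le CR^{2\sigma}(R^a+\ln R)$. Thus (ii)$\Rightarrow$(i) follows from Theorem \ref{thm2}. If $2\sigma+a\ge2$, then $a>0$, and Proposition \ref{count}(i) shows that (i) fails.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(i) For $a<2$, apply Theorem \ref{thm1} with $\sigma=0$. For $a\ge2$ we have $|E\setminus B_R|\le Ce^{-cR^2}$. Let $f$ be the normalized eigenfunction proportional to $(x_1+ix_2)^ke^{-|x|^2/2}$, with $N^2=2k+2$. It vanishes to order $k$ at the origin, so $\|f\|_{B_{\eta N}}\le e^{-N^2}$ for a small fixed $\eta$, as in \eqref{inout}. With \eqref{m2} this gives $\|f\|_E\le e^{-cN^2}$. Hence \eqref{obs} fails for small $T$.

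(ii) The set $E_{\sigma,a}$ is observable by Theorem \ref{thm1}. The functions $f$ in Proposition \ref{count}(ii) violate \eqref{spec}. With $K>T/\theta$, the data $u_0=e^{TH}f$ violate \eqref{holder}.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\subsection{Observability when $\sigma+a<1$}

We need the Remez inequality of Logunov and Malinnikova \cite{LM}, in the following form. For each dimension and each $\Lambda\ge1$ there are $\Gamma,C>1$ with this property. Let $\mathbf A$ be a symmetric, $\Lambda$-Lipschitz matrix field with $\Lambda^{-1}\le\mathbf A\le\Lambda$. Let $v\not\equiv0$ be a bounded real solution of $\operatorname{div}(\mathbf A\nabla v)=0$ in $B_\Gamma$. Then, for $A\subset B_1$ of positive measure,
\begin{equation}\label{LM}
\sup_{B_1}|v|\le(C/|A|)^{C\mathcal D}\sup_A|v|,\qquad\mathcal D=1+\ln\frac{\sup_{B_\Gamma}|v|}{\sup_{B_1}|v|}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm3}(i)]
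Adding a constant to $W$, we may assume $W\ge0$. Suppose that \eqref{ct} fails with $K=1$ for a real $f\in\E_N^W$ with $\|f\|=1$. Cauchy's estimate in $z$ gives
\[
\|H_W^jf\|_E\le j!\,\tau^{-j}e^{-\tau N^2}\quad\text{for all }j\ge0.
\]
Following the lifting in \cite{Z}, set
\[
v(x,y,s)=\cos(Ns)\,\big(\cosh(y\sqrt{H_W+N^2})f\big)(x).
\]
Then
\[
\triangle_{x,y}v+\Big(1+\frac{|x|^2+W}{N^2}\Big)\partial_s^2v=0.
\]
For $|x|\le3N$, the coefficient lies in $[1,11]$ and has Lipschitz constant $O(1/N)$.

The heat kernel of $H_W$ is dominated by the free one, so $\|\phi\|_{L^\infty}\le CN^{n/2}\|\phi\|$ on $\E_N^W$. Hence $|v|\le CN^{n/2}e^{2N|y|}$. Since $\int|x|^2f^2\le N^2$, there is $x_0\in B_{2N}$ with $|v(x_0,0,0)|=|f(x_0)|\ge cN^{-n/2}$.

For $|y|\le1/N$, write $\cosh(y\sqrt{\lambda+N^2})=\sum_jc_j\lambda^j$. Cauchy's estimate on the circle $|\lambda|=(j+1)N^2$ gives $j!\,|c_j|\le e^{\sqrt{j+2}}N^{-2j}$. Therefore
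\[
\|v(\cdot,y,s)\|_E\le Ce^{-\tau N^2}\quad\text{for }|y|\le1/N.
\]

Let $\rho=L\langle x_0\rangle^\sigma\le CN^\sigma$. By thickness, the set $(E\cap B_\rho(x_0))\times(0,1/N)^2$ has relative measure at least $e^{-CN^a}N^{-C}$ in the ball of radius $\rho+2$ about $(x_0,0,0)$. On half of this set, $|v|\le N^Ce^{CN^a-\tau N^2}$. Rescale the ball to $B_1$ and apply \eqref{LM}, where $\mathcal D\le CN^{1+\sigma}$. We get
\[
cN^{-n/2}\le\exp\big(CN^{1+\sigma+a}\ln N-\tau N^2\big).
\]
This is false for large $N$. Lemma \ref{crit} now applies.
\end{proof}

\subsection{A counterexample when $\sigma+a>1$}

Let $\sigma>0$ and $\sigma+a>1$. Fix $\varepsilon>0$ with
\begin{equation}\label{eps}
4\varepsilon<\sigma,\qquad(4+a)\varepsilon<\sigma+a-1.
\end{equation}
For a large integer $l$, put
\[
N=\sqrt l,\qquad\delta=N^{\sigma-1-2\varepsilon},\qquad\vartheta=N^{-2\varepsilon}\delta,\qquad q=\lfloor l\vartheta/2\rfloor.
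\]
A family of functions on $\mathbb S^2$ indexed by $l$ is called \emph{negligible} if each of its $C^k$ norms is $O(l^{-M})$ for every $M$.

We first construct a function on the sphere with zeros of high order at a dense set of points. Gaussian beams along great circles cut the sphere into cells. Inside each cell a tiny correction creates the zero. The correction is cut off on the beams, where the error can be absorbed into a potential. The general idea of turning an error into a potential is familiar from counterexamples to unique continuation \cite{Me}, and it was used for observability in \cite{DZZ}.

\begin{lemma}\label{sphere}
For large $l$ there are a finite set $\mathcal P\subset\mathbb S^2$ and real functions $U,V\in C^\infty(\mathbb S^2)$ such that:
\begin{description}
\item[(a)] every point of $\mathbb S^2$ is within $2\delta$ of $\mathcal P$;
\item[(b)] $\triangle_{\mathbb S^2}U+l(l+1)U=VU$, and $V$ is negligible;
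\item[(c)] $\|U\|_{L^2}\ge l^{-C}$ and $\|U\|_{C^1}\le l^C$;
\item[(d)] $|U(\omega)|\le2l\,\big(l\dist(\omega,p)\big)^q$ if $p\in\mathcal P$ and $\dist(\omega,p)\le\vartheta/2$.
\end{description}
\end{lemma}

\begin{proof}
{\it Step 1. The cells.} Let $\{y_i\}$ be a maximal $\delta$-separated subset of $\mathbb S^2$. It has at most $C\delta^{-2}$ points. Let $D_i$ be the cap of radius $\delta/4$ about $y_i$. Take $J=\lceil N^\varepsilon/\delta\rceil\le l$ independent uniform unit vectors $\nu_k$, and let $\Sigma_k=\mathbb S^2\cap\nu_k^\perp$.

One circle separates two given caps $D_i,D_{i'}$ with probability at least $c\delta$. It comes within $\delta$ of a given $y_i$ with probability at most $\delta$. By Chernoff's bound and a union bound, the following two events hold outside a set of probability $C\delta^{-4}e^{-cN^\varepsilon}$. Any two caps are separated by some circle, and at most $CN^\varepsilon$ circles come within $\delta$ of any given $y_i$. Fix such a choice of circles.

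The strips $\{|\nu_k\cdot\omega|<\vartheta\}$ cover an area at most $CN^\varepsilon\delta\vartheta=o(\delta^2)$ of $D_i$. So each $D_i$ contains a point $p$ with
\begin{equation}\label{far}
|\nu_k\cdot p|\ge\vartheta\quad\text{for all }k.
\end{equation}
Choose one such point in each cap, and call the resulting set $\mathcal P$. Then (a) holds. The points $p\in\mathcal P$ lie in distinct components $\Omega_p$ of $\mathbb S^2\setminus\Sigma$, where $\Sigma=\bigcup_k\Sigma_k$.

\smallskip
{\it Step 2. The beams.} Complete $\nu_k$ to an orthonormal frame $(\alpha_k,\beta_k,\nu_k)$. Set
\[
Y_k(\omega)=\big((\alpha_k+i\beta_k)\cdot\omega\big)^l,\qquad Y=\sum_k\operatorname{Re}(c_kY_k),
\]
where the $c_k$ are independent and uniform in the unit disc of $\mathbb C$. Then $Y$ is a real spherical harmonic of degree $l$, with $|Y|\le l$ and $\|Y\|_{C^s}\le C_sl^{s+1}$.

Let $\varphi$ be the angle along $\Sigma_k$. On this circle, $Y-il^{-1}\partial_\varphi Y$ equals $c_ke^{il\varphi}$ plus terms independent of $c_k$. So at a given point of $\Sigma$, the probability that $|Y|+|\nabla Y|\le2l^{-6}$ is at most $4l^{-12}$. An $l^{-10}$-net of $\Sigma$ needs only $Cl^{11}$ points, and $|Y|+|\nabla Y|$ is $Cl^3$-Lipschitz. Hence the $c_k$ can be fixed so that
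\begin{equation}\label{bright}
|Y|+|\nabla Y|\ge l^{-6}\quad\text{on }\mathcal N:=\{\omega:\dist(\omega,\Sigma)<l^{-10}\}.
\end{equation}

{\it Step 3. The corrections.} For $p\in\mathcal P$, expand $Y$ in azimuthal modes $e^{i\mu\varphi}$, $|\mu|\le l$, about the axis $p$. Let $v_p$ be the sum of the modes with $|\mu|<q$. Then $v_p$ is a real spherical harmonic of degree $l$, and $Y-v_p$ vanishes to order at least $q$ at $p$.

The function $Y_k$ is a highest weight vector for the axis $\pm\nu_k$. By Wigner's formula for its rotations, the fraction of $\|Y_k\|_{L^2}^2$ carried by the mode $\mu$ is
\[
\binom{2l}{l+\mu}b^{l+\mu}(1-b)^{l-\mu},\qquad b=\frac{1\pm\nu_k\cdot p}2.
\]
By \eqref{far}, the mean of $\mu$ for this binomial law has modulus at least $l\vartheta$. Hoeffding's inequality bounds the total fraction with $|\mu|<q$ by $e^{-l\vartheta^2/4}$. Since $l\vartheta^2=N^{2\sigma-8\varepsilon}$, it follows from \eqref{eps} that the $v_p$ are negligible, uniformly in $p$.

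Choose $\chi_p\in C_c^\infty(\Omega_p)$ equal to $1$ on a neighborhood of $\Omega_p\setminus\mathcal N$, with derivatives of order $s$ bounded by $C_sl^{10s}$. Put
\[
U_0=Y-\sum_p\chi_pv_p,\qquad h=\big(\triangle_{\mathbb S^2}+l(l+1)\big)U_0.
\]
Then $U_0-Y$ and $h$ are negligible, and $h$ has compact support in $\mathcal N$.

\smallskip
{\it Step 4. The potential.} By \eqref{bright}, $U_0^2+|\nabla U_0|^2\ge cl^{-12}$ on $\mathcal N$. So
\[
\phi=-\frac{h}{2(U_0^2+|\nabla U_0|^2)},
\]
extended by zero outside $\mathcal N$, is smooth and negligible. Let $U=U_0(1+\phi U_0)$. Using $h+2\phi|\nabla U_0|^2=-2\phi U_0^2$, we find that (b) holds with
\[
V=\frac{U_0\triangle_{\mathbb S^2}\phi+4\nabla\phi\cdot\nabla U_0+2\phi\triangle_{\mathbb S^2}U_0+(l(l+1)-2)\phi U_0}{1+\phi U_0}.
\]

Property (c) holds because $U-Y$ is negligible and $l^{-6}\le\|Y\|_{C^1}\le l^C\|Y\|_{L^2}$. Finally, $U=Y-v_p$ within distance $\vartheta/2$ of $p$. On each great circle through $p$, the function $Y-v_p$ is a trigonometric polynomial of degree at most $l$, bounded by $2l$, with a zero of order at least $q$ at $p$. Bernstein's inequality and Taylor's formula give (d).
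\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}(ii)]
Write $x=(r\omega,x'')\in\R^3\times\R^{n-3}$, with $r\ge0$ and $\omega\in\mathbb S^2$.

\smallskip
{\it Step 1. Approximate eigenfunctions.} Define
\[
\mathcal R_k(l)=\{x:r\ge N^{1-\varepsilon}/k,\ |x|\le kN^{1+\varepsilon}\},\qquad k=1,2,3.
\]
Take smooth cutoffs $\chi,\widetilde\chi$ with values in $[0,1]$ and derivatives bounded independently of $l$. We ask that $\chi=1$ on $\mathcal R_1$, $\operatorname{supp}\chi\subset\mathcal R_2$, $\widetilde\chi=1$ on $\mathcal R_2$ and $\operatorname{supp}\widetilde\chi\subset\mathcal R_3$. Set
\[
A(x)=(r/N)^le^{(N^2-|x|^2)/2},\qquad f_l=\chi A\,U(\omega),\qquad W_l=\widetilde\chi\,r^{-2}V(\omega).
\]
By Lemma \ref{sphere}(b), $\triangle(r^lU)=r^{l-2}VU$. Hence
\[
(H+r^{-2}V)(AU)=(2l+n)AU\quad\text{for }r>0.
\]
We have $A\le1$ everywhere, and $A\ge c$ where $|r-N|\le1$ and $|x''|\le1$. On $\mathcal R_2\setminus\mathcal R_1$ we have $A\le\exp(-\frac\varepsilon2N^2\ln N)$. With Lemma \ref{sphere}(c), this gives
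\begin{equation}\label{quasi}
\|f_l\|\ge l^{-C},\qquad\|(H+W_l-2l-n)f_l\|\le e^{-cN^2\ln N}.
\end{equation}

Choose large integers $l_1<l_2<\cdots$ with $N_{i+1}^{1-\varepsilon}>100N_i^{1+\varepsilon}$, where $N_i=\sqrt{l_i}$. The regions $\mathcal R_3(l_i)$ are then far apart. Since $V$ is negligible, $W=\sum_{i\ge i_0}W_{l_i}$ is a Schwartz function, and it tends to $0$ in the Schwartz space as $i_0\to\infty$. For $i\ge i_0$, \eqref{quasi} holds with $l=l_i$ and with $W$ in place of $W_l$.

\smallskip
{\it Step 2. The set.} Let $\eta_l=\exp(-N^{a(1-\varepsilon)})$. Writing $\mathcal P_l$ for the set of Lemma \ref{sphere}, define the open set
\[
E=\R^n\setminus\bigcup_i\big\{x\in\mathcal R_2(l_i):\dist(\omega,\mathcal P_{l_i})\ge\eta_{l_i}\big\}.
\]
We check that $E$ is $(\sigma,a)$-thick, with $L=2$. Let $x\in\R^n$ and $\rho=\langle x\rangle^\sigma$. If $B_\rho(x)$ meets no $\mathcal R_2(l_i)$, then it lies in $E$.

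Otherwise it contains a point $x'=(r\omega,x'')$ of some $\mathcal R_2(l)$, $l=l_i$. Replace $\omega$ by a nearest point of $\mathcal P_l$. Since $r\le2N^{1+\varepsilon}$ and $r\le2\langle x\rangle$, this moves $x'$ by at most $2\delta r\le CN^{-\varepsilon}r^\sigma\le\rho/2$. The ball of radius $\eta_l$ about the new point lies in $E\cap B_{2\rho}(x)$. Also $N^{1-\varepsilon}\le2r\le4\langle x\rangle$, so $\eta_l\ge e^{-C\langle x\rangle^a}$. As $a>0$, thickness follows.

\smallskip
{\it Step 3. Failure of observability.} Let $l=l_i$ with $i\ge i_0$ large. By Lemma \ref{sphere}(d) and \eqref{eps},
\begin{equation}\label{dark}
\|f_l\|_E\le l^C(l\eta_l)^q\le\exp\big(-cN^{1+\sigma-4\varepsilon+a(1-\varepsilon)}\big)\le e^{-N^2\ln N}.
\end{equation}
Fix $T>0$ and let $u(t)=e^{-tH_W}f_l$. By Duhamel's formula and \eqref{quasi},
\[
\|u(t)-e^{-(2l+n)t}f_l\|\le C_Te^{-cN^2\ln N}\quad\text{for }0\le t\le T.
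\]
Hence $\|u(T)\|\ge\frac12l^{-C}e^{-(2N^2+n)T}$ for large $i$, while \eqref{dark} gives
\[
\int_0^T\|u(t)\|_E^2\,dt\le C_Te^{-cN^2\ln N}.
\]
Letting $i\to\infty$, we see that \eqref{obs} fails.
\end{proof}

\end{document}
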